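# Single-Item Auctions with Private d-SOS Valuations: Tight Bounds with Irrational Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of a single item to agents whose interdependent valuations are monotone and $d$-approximately submodular over signals ($d$-SOS). For this class, Eden, Feldman, Fiat, Goldner and Karlin placed the best truthful approximation to welfare between $\Omega(\sqrt d)$ and $O(d)$. We determine its order when the valuation functions, like the signals, are private, and mechanisms are ex-post incentive compatible in expectation. Neither endpoint is correct in this model:

1. With single-dimensional signals, the optimal ratio is $\Theta(d^{1/\sqrt3})=\Theta(d^{0.577\ldots})$.
2. With signals of dimension two or more, it is $\Theta(d^{1/\varphi})=\Theta(d^{0.618\ldots})$, where $\varphi$ is the golden ratio.

The lower bounds use $O(d)$ agents and $O(\log\log d)$ signal values. The matching mechanisms are prior-free, know $d$, and work for any number of agents.

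## 1 Introduction

When bidders know their own values, a second-price auction allocates an item efficiently. Often they do not. A firm bidding on a mineral tract would revise its estimate if it saw its rivals' surveys. The interdependent values model of Milgrom and Weber [1982] describes such auctions as follows:

- Agent $i$ privately observes a *signal* $s_i$.
- Her *value* is $v_i(\mathbf s)$, a function of the whole profile $\mathbf s=(s_1,\dots,s_n)$.

Classically, the seller knows the functions $v_i$. But a firm's valuation function reflects its costs, which it guards as closely as its survey. Following Eden, Goldner and Zheng [2022], we let both $s_i$ and $v_i$ be private.

### 1.1 Maximizing Social Welfare

With unrestricted valuations, no truthful auction has a better guarantee than giving the item to a random agent. Eden, Feldman, Fiat, Goldner and Karlin [2019] obtained a constant approximation for public valuations that are *submodular over signals* (SOS), meaning that a signal matters less when the other signals are higher.

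They also studied *$d$-SOS* valuations, for which raising the other signals can amplify the effect of a signal by a factor of at most $d$. They proved an upper bound of $2(d+1)$ and a lower bound of $\Omega(\sqrt d)$, and listed the gap as an open problem.

Their lower bound carries over to private valuations. An $O(d)$ upper bound for private valuations follows from Eden, Feldman, Goldner, Mauras and Mohan [2023]. We know of no better published bound in this model.

### 1.2 Research Problems

We ask two questions about private $d$-SOS valuations.

1. How far can the linear dependence on $d$ be improved? In particular, can it be brought down to $\sqrt d$?
2. Does the answer change when an agent's signal is a vector?

Two examples introduce the difficulty. Both ignore constant factors, and Section 4 gives the formal argument.

**Example 1.1** (adapted from Eden et al. [2019, Theorem 4.2]). Each of $M$ agents has a valuation that grows by $1/d$ with every high signal and jumps to $1$ when there are $M+1$ high signals. These $M$ agents hold high signals, so their values are $M/d$. One further agent has a low signal and value $1$.

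She could report the same type as the others. This would trigger the jump and create $M+1$ identical agents of value $1$. A truthful symmetric auction therefore serves her with probability at most $1/(M+1)$. The welfare is at most $1/M+M/d$, which is of order $d^{-1/2}$ when $M=\sqrt d$.

In this example the auction can still sell to the $M$ agents who obstruct the best one. To go further, we obstruct them too.

**Example 1.2.** Let $d=x^7$, and consider four groups.

| Group | Size | Signal | Valuation | Value |
|---|---|---|---|---|
| $U_0$ | $1$ | $0$ | constant | $1$ |
| $F_1$ | $x^4$ | $2$ | jumps to $1$ on one more signal $\ge2$ | $x^{-3}$ |
| $U_1$ | $x^5$ | $0$ | constant | $x^{-3}$ |
| $F_2$ | $x^6$ | $1$ | jumps to $x^{-3}$ on one more signal $\ge1$ | $x^{-4}$ |

An agent in any of the first three rows can join the next row without lowering her value. Her winning probability is thus at most the reciprocal of the next row's size. Every row contributes at most $x^{-4}$ to the welfare, so the ratio is of order at least $d^{4/7}$.

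### 1.3 Our Results and Techniques

All our results concern one item, private monotone $d$-SOS valuations, and mechanisms that are ex-post incentive compatible (IC) in expectation.

**Theorems 4.1 and 6.3** (see Sections 4.1 and 6). With single-dimensional signals, every ex-post IC mechanism has worst-case ratio $\Omega(d^{1/\sqrt3})$. Some ex-post IC and individually rational (IR) mechanism has ratio $O(d^{1/\sqrt3})$.

**Theorems 4.2 and 5.3** (see Sections 4.2 and 5). With two-dimensional signals, every ex-post IC mechanism has worst-case ratio $\Omega(d^{1/\varphi})$. For signals of any dimension, some ex-post IC-IR mechanism has ratio $O(d^{1/\varphi})$.

#### 1.3.1 Intuition for results

The lower bounds continue Example 1.2 for about $\log\log d$ rounds. A group of size $M$ that jumps to height $H$ already has value $HM/d$ before the jump. Larger groups obstruct better, but they are also more valuable to the seller. Balancing these effects gives a linear recurrence on the exponents of the group sizes.

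With vector signals, the groups $F_t$ can hold incomparable signals, and each can obstruct the previous one directly. On a line, our construction has a member of $F_t$ lower her signal to join $F_{t+1}$, which cannot trigger a jump. This is why we insert the groups $U_t$. They change the characteristic equation from $\lambda^2-3\lambda+1=0$ to $\lambda^2-4\lambda+1=0$.

The mechanisms show that no other construction does better. If many agents each appear to be among the best when their own signals are ignored, then they must contribute heavily to one another's values. With single-dimensional signals, the seller can recognize such agents from the *other* agents' valuation functions and sell to them.

#### 1.3.2 Additional remarks

Our lower bounds use misreports of the valuation function, and we do not claim them for public valuations. They do not use IR, and they hold in expectation under a prior known to the seller.

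Our mechanisms know $d$, and we do not claim that they are universally truthful. The allocation rule of Section 5 uses $O(n^2)$ value queries. We make no efficiency claim for the rule of Section 6. We have not optimized constants.

### 1.4 More on Related Work

For public SOS valuations and one item, Amer and Talgam-Cohen [2021] obtain a 2-approximation with binary signals. Lu, Sun and Zhou [2022] obtain about $3.315$ with general signals. Feldman [2026] shows that $3$ is the optimal ratio for universally truthful mechanisms.

For private SOS valuations, Eden, Goldner and Zheng [2022] give an $O(\log^2 n)$-approximation. Eden et al. [2023] obtain a constant, and Eden, Feldman, Mauras and Mohan [2024] improve it to $5$. The closest result to ours is the tight $\Theta(d)$ bound of Eden et al. [2023] for *$d$-self-bounding* valuations. That class contains the monotone $d$-SOS valuations, and our mechanisms show that the smaller class is polynomially easier.

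We borrow several ideas. The jumping valuations come from Eden et al. [2019]. Choosing candidates by comparing an agent with her rivals after zeroing her signal comes from Eden, Goldner and Zheng [2022] and Eden et al. [2023]. The rule in Section 5.1 is inspired by the eating mechanism of Eden et al. [2024]. The random panel in Section 6.1 follows the sampling of Eden et al. [2019] and the partition mechanisms for impartial selection of Alon, Fischer, Procaccia and Tennenholtz [2011].

## 2 Model and Definitions

### 2.1 Signals and Valuations

There are $n$ agents and one item. Signals lie in $\mathbb R_+^r$, ordered coordinatewise, and are *single-dimensional* if $r=1$. A valuation is a nonnegative, weakly increasing function of the signal profile.

**Definition 2.1** ($d$-SOS valuations). Let $d\ge1$. A valuation $v$ is *$d$-SOS* if, for every agent $j$, all signals $a\le b$ of $j$, and all $\mathbf y_{-j}\le\mathbf z_{-j}$,
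$$d\,\big(v(b,\mathbf y_{-j})-v(a,\mathbf y_{-j})\big)\ \ge\ v(b,\mathbf z_{-j})-v(a,\mathbf z_{-j}).$$

For $r=1$ this is the definition of Eden et al. [2019]. For $r\ge2$ it treats each agent's vector as one signal.

Agent $i$'s private *type* is $\theta_i=(s_i,v_i)$, where $v_i$ is $d$-SOS. We use the following notation.

- $V_i=v_i(\mathbf s)$ is the value of agent $i$.
- $V_{(q)}$ is the $q$-th largest value, with $V_{(q)}=0$ for $q>n$. The optimal welfare is $\mathrm{OPT}=V_{(1)}$.
- $\underline V_{kj}=v_k(0,\mathbf s_{-j})$ is $k$'s value with $j$'s signal set to zero.
- $\mathbf s^A$ is the profile $\mathbf s$ with all signals outside $A$ set to zero.

### 2.2 Mechanisms

A mechanism maps reported types to payments $p_i$ and winning probabilities $x_i$. It must be *feasible*, meaning $\sum_i x_i\le1$. It is *ex-post IC* if, for all $\theta$, $i$ and $\theta_i'$,
$$x_i(\theta)\,v_i(\mathbf s)-p_i(\theta)\ \ge\ x_i(\theta_i',\theta_{-i})\,v_i(\mathbf s)-p_i(\theta_i',\theta_{-i}).$$
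It is *ex-post IR* if the left side is always nonnegative. It has *ratio* $\rho$ if $\sum_i x_iV_i\ge\mathrm{OPT}/\rho$ at every profile.

Call an allocation rule *value-monotone* if each $x_i$ depends on $\theta_i$ only through $V_i$ and is weakly increasing in $V_i$.

**Proposition 2.1** (Eden, Goldner and Zheng [2022]; see also Eden et al. [2023, Section 2.1]).

(a) In an ex-post IC mechanism, $v_i(s_i,\mathbf s_{-i})<v_i'(s_i',\mathbf s_{-i})$ implies $x_i(\theta)\le x_i((s_i',v_i'),\theta_{-i})$.

(b) Every value-monotone rule has payments that make it ex-post IC-IR.

Part (a) follows by adding two incentive constraints. Part (b) uses the payments of Myerson [1981]. A fixed lottery over value-monotone rules is value-monotone, so we only describe allocations.

### 2.3 A useful fact about d-SOS valuations

Define the *guaranteed contribution* of $j$ to $k$ at a profile $\mathbf z$ by
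$$m_{kj}(\mathbf z)=\inf_{\mathbf y_{-j}\le\mathbf z_{-j}}\big(v_k(z_j,\mathbf y_{-j})-v_k(0,\mathbf y_{-j})\big)\ \ge 0.$$

**Lemma 2.2.**

(a) $m_{kj}(\mathbf z)$ is weakly increasing in $z_j$ and weakly decreasing in $\mathbf z_{-j}$.

(b) $\sum_{j\in J}m_{kj}(\mathbf z)\le v_k(\mathbf z^J)$ for every set $J$ of agents.

(c) $(V_k-\underline V_{kj})/d\le m_{kj}(\mathbf s)\le V_k-\underline V_{kj}$.

(d) $\sum_j(V_k-\underline V_{kj})\le dV_k$.

*Proof.* For (a), raising $z_j$ raises every term in the infimum, and raising $\mathbf z_{-j}$ adds terms. For (b), raise the signals in $J$ from zero one at a time. The step for $j$ gains at least $m_{kj}(\mathbf z)$. In (c), the first inequality is Definition 2.1, and the second takes $\mathbf y_{-j}=\mathbf s_{-j}$. Part (d) follows from (b) and (c). ∎

### 2.4 A sequence of scales

All four theorems use the same family of parameters. For $\lambda\in(0,1/2)$, put
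$$\alpha=\frac1{2-\lambda},\qquad \beta=\frac{\lambda}{1-\lambda},\qquad \Gamma_1=d^{1-\alpha},\qquad \Gamma_{t+1}=\Gamma_t^{\lambda}.$$
Since $(1-\alpha)/(1-\lambda)=\alpha$, summing a geometric series gives
$$\Gamma_1\cdots\Gamma_t=d^{\alpha}\,\Gamma_t^{-\beta}.\tag{1}$$
We need two choices of $\lambda$:
$$\lambda=2-\sqrt3,\qquad\text{for which }\ \alpha=1/\sqrt3\ \text{ and }\ 2\beta+\lambda=1;\tag{2}$$
$$\lambda=(3-\sqrt5)/2,\qquad\text{for which }\ \alpha=1/\varphi\ \text{ and }\ \beta+\lambda=1.\tag{3}$$

Let $T$ be the number of indices $t$ with $\Gamma_t\ge32$. If $T=0$, then $d$ is bounded by a constant. In that case the lower bounds are trivial, and the upper bounds follow from Lemma 5.1 with $M=1$.

We therefore assume $T\ge1$. Then $T=O(\log\log d)$ and $\Gamma_t>2\Gamma_{t+1}$ for $t\le T$. Also, since $\Gamma_{T+1}<32$,
$$\Gamma_T<32^{1/\lambda}=O(1).\tag{4}$$

## 3 The Key Lemma

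Both lower bounds rest on one principle: an agent who could join a large group without losing value rarely wins.

Call a type *symmetric* if its valuation is unchanged when the agents' signals are permuted. Fix an ex-post IC mechanism and a list $\theta$ of $n$ symmetric types. Assign the types to the agents by a uniformly random permutation. Let $\bar x_i(\theta)$ be the probability that the holder of the $i$-th type wins.

**Lemma 3.1.** Suppose that a symmetric type $\theta'=(s',v')$ occurs $q\ge0$ times in $\theta_{-i}$, and that $v'(s',\mathbf s_{-i})>v_i(\mathbf s)$. Then $\bar x_i(\theta)\le1/(q+1)$.

*Proof.* Permuting symmetric types does not change their values. Applying Proposition 2.1(a) to each permutation gives $\bar x_i(\theta)\le\bar x_i(\theta',\theta_{-i})$. In the list $(\theta',\theta_{-i})$, there are $q+1$ positions of type $\theta'$. Since the permutation is uniform, these positions have equal winning probabilities, and the probabilities sum to at most $1$. ∎

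We apply the lemma to the following valuations. Given a signal $p$, an integer $0\le C\le d$ and a height $H>0$, let $c(\mathbf s)=|\{j:s_j\ge p\}|$. Define the *trigger valuation*
$$f_{p,C,H}(\mathbf s)=\begin{cases}H\,c(\mathbf s)/d&\text{if }c(\mathbf s)\le C,\\ H&\text{if }c(\mathbf s)>C.\end{cases}$$

**Lemma 3.2.** Trigger valuations are symmetric, weakly increasing and $d$-SOS.

*Proof.* Symmetry is immediate. Let $\delta_c$ be the gain when the count moves from $c$ to $c+1$. Then $\delta_c=H/d$ for $c<C$, while $0\le\delta_C\le H$ and $\delta_c=0$ for $c>C$. Hence $d\,\delta_c\ge\delta_{c'}\ge0$ whenever $c\le c'$.

Raising $s_j$ changes the count by $0$ or $1$, regardless of the other signals. Higher signals of the others give a higher starting count. Definition 2.1 follows. ∎

## 4 Lower Bounds

In this section, put $u_0=1$ and, for $1\le t\le T$,
$$u_t=\frac{u_{t-1}}{2\Gamma_t}=2^{-t}d^{-\alpha}\Gamma_t^{\beta},$$
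where the second equality is (1). Both instances contain groups $F_1,\dots,F_T$ of sizes $|F_t|=\lfloor d/(8\Gamma_t)\rfloor$. Since $\Gamma_t>2\Gamma_{t+1}$,
$$|F_1|+\dots+|F_t|<\frac d{4\Gamma_t}.\tag{5}$$

### 4.1 Single-Dimensional Signals

**Theorem 4.1.** For every $d\ge1$ there is $n=O(d)$ such that every ex-post IC mechanism for one item and $n$ agents, with private $d$-SOS valuations and single-dimensional signals, has ratio $\Omega(d^{1/\sqrt3})$.

*Proof.* Use the parameters (2). Put $p_t=T+1-t$ and $C_t=|F_1|+\dots+|F_t|$. The list of types consists of the following groups.

- For $1\le t\le T$, the agents in $F_t$ have signal $p_t$ and valuation $f_{p_t,C_t,2u_{t-1}}$.
- For $0\le t\le T$, the agents in $U_t$ have signal $0$ and the constant valuation $u_t$. The sizes are $|U_0|=1$ and $|U_t|=\lfloor d\,\Gamma_t^{\beta-1}\rfloor$ for $t\ge1$.

The group sizes are dominated by geometric series, so $n=O(d)$. Exactly $C_t$ signals are at least $p_t$. By (5), an agent in $F_t$ has value $2u_{t-1}C_t/d<u_t$. In particular, $\mathrm{OPT}=1$.

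We bound the expected welfare of each group under a random permutation.

*The groups $F_t$.* An agent in $F_t$ who adopts the type of $U_t$ has strictly higher value. By Lemma 3.1, $F_t$ contributes at most
$$\frac{|F_t|\,u_t}{|U_t|+1}\le\frac d{8\Gamma_t}\cdot2^{-t}d^{-\alpha}\Gamma_t^\beta\cdot\frac{\Gamma_t^{1-\beta}}d=\frac{2^{-t}d^{-\alpha}}8.$$

*The groups $U_t$ with $t<T$.* Suppose an agent in $U_t$ adopts the type of $F_{t+1}$. The number of signals that are at least $p_{t+1}$ becomes $C_{t+1}+1$, so her value becomes $2u_t>u_t$. By Lemma 3.1, she wins with probability at most $1/(|F_{t+1}|+1)\le8\Gamma_{t+1}/d$.

Thus $U_0$ contributes at most $8d^{-\alpha}$. For $1\le t<T$, the group $U_t$ contributes at most
$$d\,\Gamma_t^{\beta-1}\cdot2^{-t}d^{-\alpha}\Gamma_t^\beta\cdot\frac{8\Gamma_t^\lambda}d=8\cdot2^{-t}d^{-\alpha},$$
because $2\beta+\lambda=1$.

*The group $U_T$.* There is only one item, so this group contributes at most $u_T$. By (4), $u_T=O(d^{-\alpha})$.

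The total is $O(d^{-\alpha})$. Some permutation therefore has welfare $O(d^{-\alpha})$, while its optimal welfare is $1$. ∎

### 4.2 Two-Dimensional Signals

**Theorem 4.2.** For every $d\ge1$ there is $n=O(d)$ such that every ex-post IC mechanism for one item and $n$ agents, with private $d$-SOS valuations and two-dimensional signals, has ratio $\Omega(d^{1/\varphi})$.

*Proof.* Use the parameters (3). The signals $p_t=(t,T+1-t)$, for $1\le t\le T$, are pairwise incomparable. One agent has signal $0$ and constant valuation $1$. The agents in $F_t$ have signal $p_t$ and valuation $f_{p_t,|F_t|,2u_{t-1}}$. There are no other agents.

Exactly $|F_t|$ signals are at least $p_t$. By (5), the agents in $F_t$ have value below $u_t$, and $\mathrm{OPT}=1$.

If the agent of value $1$ adopts the type of $F_1$, her value becomes $2$. By Lemma 3.1, she contributes at most $8\Gamma_1/d=8d^{-\alpha}$.

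For $t<T$, an agent in $F_t$ who adopts the type of $F_{t+1}$ triggers its jump and has value $2u_t$. Since $\beta+\lambda=1$, the group $F_t$ contributes at most
$$\frac{|F_t|\,u_t}{|F_{t+1}|+1}\le u_t\,\Gamma_t^{\lambda-1}=2^{-t}d^{-\alpha}.$$
Finally, $F_T$ contributes at most $u_T=O(d^{-\alpha})$. The total is again $O(d^{-\alpha})$. ∎

**Remark 4.3.** Both proofs bound the expected welfare under the uniform prior on permutations of one list, so knowing that prior does not help. The bounds also survive a requirement that valuations be strictly increasing. Add to each valuation $\varepsilon$ times the sum of all signal coordinates, for a sufficiently small $\varepsilon>0$. Theorem 4.2 extends to higher dimensions by padding signals with zeros.

## 5 Auctions with Multi-Dimensional Signals

In this section signals may have any dimension. We combine two rules. The first is effective when $\Omega(d)$ agents have high values, and the second when the values drop sharply.

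### 5.1 Sharing among Many High-Valued Agents

Let $w^i_q$ be the $q$-th largest of the numbers $\underline V_{ki}$ over $k\ne i$, with $w^i_q=0$ for $q\ge n$. It does not depend on $\theta_i$, and $w^i_q\le V_{(q)}$.

**Mechanism `Share`$(M)$**, for an integer $M\ge1$:

- Let $\mathcal R=\{2M,4M,8M,\dots\}$.
- If $V_i=0$, set $y_i=0$. Otherwise set
$$y_i=\min\Big\{\frac1M,\ \frac1{w^i_M}\sum_{R\in\mathcal R}\frac{(V_i-w^i_R)^+}R\Big\},$$
read as $1/M$ when $w^i_M=0$.
- Allocate to $i$ with probability $y_i/(10+8d/M)$.

**Lemma 5.1.** `Share`$(M)$ is value-monotone and feasible. Its welfare is at least $V_{(M)}/(20+16d/M)$.

*Proof.* Value-monotonicity is immediate. Write $\nu(h)=|\{i:V_i\ge h\}|$. For $h>0$, we have $h>V_{(q)}$ exactly when $\nu(h)<q$.

*Feasibility.* We first show that, for every integer $R\ge1$,
$$\sum_i\big(V_{(2R)}-w^i_R\big)^+\le2d\,V_{(2R)}.\tag{6}$$
We may assume $b=V_{(2R)}>0$. Let $K$ be a set of $2R$ agents of highest value. For each $i$, at least $R$ members $k$ of $K\setminus\{i\}$ have $\underline V_{ki}\le w^i_R$. Each of these satisfies $1-\underline V_{ki}/V_k\ge(1-w^i_R/b)^+$. Summing over $i$ and applying Lemma 2.2(d) to each $k\in K$ gives $R\sum_i(1-w^i_R/b)^+\le2Rd$. This is (6).

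Let $\tau=V_{(2M)}$. Agents with $V_i>\tau$ contribute at most $2$ to $\sum_iy_i$, which settles the case $\tau=0$. Suppose $\tau>0$. By (6), at most $4d$ agents have $w^i_M<\tau/2$, and they contribute at most $4d/M$. Every remaining agent satisfies
$$y_i\le\frac2\tau\sum_{R\in\mathcal R}\frac{(\min\{V_i,\tau\}-V_{(2R)})^++(V_{(2R)}-w^i_R)^+}R.$$
By (6) and $\sum_{R\in\mathcal R}1/R=1/M$, the second terms sum over $i$ to at most $4d/M$. The first terms sum to at most
$$\frac2\tau\int_0^\tau\nu(h)\sum_{R\in\mathcal R:\,2R>\nu(h)}\frac1R\ \mathrm dh\ \le\ 8.$$
Hence $\sum_iy_i\le10+8d/M$.

*Welfare.* We may assume $\sigma=V_{(M)}>0$. Since $w^i_q\le V_{(q)}$, and since the middle expression below is at most $1/M$,
$$y_i\ \ge\ \frac1\sigma\sum_{R\in\mathcal R}\frac{(\min\{V_i,\sigma\}-V_{(R)})^+}R\ =\ \frac1\sigma\int_0^\sigma\mathbf 1[V_i\ge h]\sum_{R\in\mathcal R:\,R>\nu(h)}\frac1R\ \mathrm dh.$$
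For $h\le\sigma$ we have $\nu(h)\ge M$. The least $R\in\mathcal R$ above $\nu(h)$ is then at most $2\nu(h)$, so the inner sum is at least $1/\nu(h)$. Therefore $\sum_iV_iy_i\ge\frac1\sigma\int_0^\sigma h\,\mathrm dh=\sigma/2$. ∎

### 5.2 An $O(d^{1/\varphi})$-Approximation

**Mechanism `Gap Filter`$(M)$**, for an integer $1\le M\le d$:

- Agent $i$ is a *candidate* if $V_i>0$ and fewer than $M$ agents $k\ne i$ have $\underline V_{ki}\ge V_iM/(2d)$.
- Allocate to each candidate with probability $1/(4M)$.

**Lemma 5.2.** `Gap Filter`$(M)$ is value-monotone and feasible.

*Proof.* Value-monotonicity is immediate. Suppose there are at least $4M$ candidates. Take $4M$ of them and split them by value into an upper half $K$ and a lower half $J$. For each $j\in J$, at least $M+1$ agents $k\in K$ satisfy
$$\underline V_{kj}<\frac{V_kM}{2d}\le\frac{V_k}2.$$
By averaging, some $k\in K$ satisfies this for $M+1$ agents $j_0,\dots,j_M\in J$. By Lemma 2.2(c), each of them has guaranteed contribution at least $V_k/(2d)$ to $k$. Lemma 2.2(b), applied to $\{j_1,\dots,j_M\}$, gives $\underline V_{kj_0}\ge V_kM/(2d)$. This is a contradiction. ∎

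Here and in Section 6, put $a_0=\mathrm{OPT}$, which we may assume is positive. For $1\le t\le T$, put
$$M_t=\Big\lceil\frac{16d}{\Gamma_t}\Big\rceil\le\frac{17d}{\Gamma_t}\le d,\qquad a_t=\frac{2a_{t-1}}{\Gamma_t}=2^td^{-\alpha}\Gamma_t^\beta\,\mathrm{OPT}.\tag{7}$$
The numbers $a_t$ appear only in the analysis.

**Theorem 5.3.** For one item, private $d$-SOS valuations and signals of any dimension, there is an ex-post IC-IR mechanism with ratio $O(d^{1/\varphi})$.

*Proof.* Use the parameters (3). Run `Share`$(M_T)$ with probability $1/2$. For each $1\le t\le T$, run `Gap Filter`$(M_t)$ with probability $2^{-t-1}$. With the remaining probability, keep the item. Proposition 2.1(b) supplies the payments.

If $V_{(M_T)}\ge a_T$, then `Share` obtains $\Omega(a_T)=\Omega(d^{-\alpha}\mathrm{OPT})$, because $M_T=\Omega(d)$ by (4).

Otherwise, put $M_0=1$ and let $t\ge1$ be the first index with $V_{(M_t)}<a_t$. Each of the top $M_{t-1}$ agents has $V_i\ge a_{t-1}$, and hence $V_iM_t/(2d)\ge a_t$. Fewer than $M_t$ agents have value at least $a_t$, so all of these top agents are candidates in `Gap Filter`$(M_t)$. That rule obtains at least
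$$\frac{M_{t-1}a_{t-1}}{4M_t}\ \ge\ \frac{2^{t-1}d^{-\alpha}\,\mathrm{OPT}}{68}.$$
The inequality uses $\Gamma_1=d^{1-\alpha}$ when $t=1$, and $\beta+\lambda=1$ when $t\ge2$. The rule is run with probability $2^{-t-1}$, which completes the proof. ∎

## 6 Auctions with Single-Dimensional Signals

Signals are now real numbers. The groups $F_t$ of Section 4 consist of agents who contribute to one another's values. The next definition captures this structure.

**Definition 6.1** (Webs). Let $D\ge1$ be an integer and let $\mu>0$. A *$(D,\mu)$-web at $\mathbf z$* is a nonempty simple graph on at most $4D$ agents such that:

- every vertex has degree greater than $D$;
- every edge $\{j,k\}$ has $m_{kj}(\mathbf z)\ge\mu$ and $m_{jk}(\mathbf z)\ge\mu$.

We give one rule that obtains welfare from a web and another that succeeds when there is no web. To decide on agent $j$, both examine the profiles $(\zeta,\mathbf s_{-j})$ for all $\zeta\ge0$. We call $\zeta$ a *probe*. Ranging over all probes removes any direct dependence on $j$'s reported signal. Feasibility rests on the fact that every probe is comparable with $s_j$.

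### 6.1 Selling to a Web

For $k\neq j$, define $k$'s *endorsement* of $j$ at probe $\zeta$ by
$$e_{kj}(\zeta)=\frac{m_{kj}(\zeta,\mathbf s_{-j})}{m_{kj}(\zeta,\mathbf s_{-j})+\underline V_{kj}},$$
with $0/0=0$. It does not depend on $\theta_j$, and it is weakly increasing in $\zeta$ by Lemma 2.2(a). At $\zeta=s_j$, Lemma 2.2(b) and (c) place the denominator between $\sum_\ell m_{k\ell}(\mathbf s)$ and $V_k$. Consequently,
$$\sum_{j\ne k}e_{kj}(s_j)\le1,\qquad\text{and}\qquad e_{kj}(s_j)\ge\frac{m_{kj}(\mathbf s)}{V_k}\ \text{ if }V_k>0.\tag{8}$$

**Mechanism `Endorse`$(N)$**, for an integer $N\ge1$:

- Draw a uniformly random set $A$ of agents. They receive nothing.
- Let the *panel* $P$ consist of the $\min\{N,|A|\}$ agents $k\in A$ with the largest $v_k(\mathbf s^A)$, breaking ties by index.
- For $j\notin A$, call a probe $\zeta$ *admissible* if fewer than $N$ agents $k\ne j$ have $v_k(\zeta,\mathbf s_{-j})\ge V_j$.
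- Allocate to $j\notin A$ with probability
$$x_j=\frac1{2N}\sup_{\zeta\text{ admissible}}\min\Big\{1,\sum_{k\in P}e_{kj}(\zeta)\Big\},$$
where an empty supremum is $0$.

**Lemma 6.1.** `Endorse`$(N)$ is value-monotone and feasible. If there is a $(D,\mu)$-web at $\mathbf s$ and $V_{(N)}<D\mu/2$, then its expected welfare is at least $D^2\mu/(64N)$.

*Proof.* Fix $A$ and $j\notin A$. Neither the panel nor the endorsements of $j$ depend on $\theta_j$. The set of admissible probes depends on $\theta_j$ only through $V_j$, and grows with it. So the rule is value-monotone.

*Feasibility.* If $j$ has an admissible probe $\zeta\ge s_j$, then fewer than $N$ other agents have $V_k\ge V_j$. At most $N$ agents have this property, so together they receive at most $1/2$.

For every other $j\notin A$, all admissible probes are below $s_j$, and so $x_j\le\frac1{2N}\sum_{k\in P}e_{kj}(s_j)$. By (8), these agents together receive at most $|P|/(2N)\le1/2$.

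*Welfare.* Write $j\sim k$ for adjacency in the web. By Lemma 2.2(b), every vertex $j$ has $V_j\ge D\mu>V_{(N)}$. Hence the probe $s_j$ is admissible. Also $\sum_{k\sim j}\mu/V_k\le4$, since the web has at most $4D$ vertices. For a vertex $j\notin A$, (8) and the inequality $\min\{1,y\}\ge y/4$ on $[0,4]$ give
$$x_j\ \ge\ \frac1{8N}\sum_{k\sim j,\ k\in P}\frac\mu{V_k}.$$

Fix adjacent $j$ and $k$, and fix $D$ neighbors of $k$ other than $j$. With probability at least $1/8$, we have $j\notin A$, $k\in A$, and at least half of these neighbors in $A$. In that event $v_k(\mathbf s^A)\ge D\mu/2$ by Lemma 2.2(b). Fewer than $N$ agents reach this value even at $\mathbf s$, so $k\in P$.

The expected welfare is therefore at least
$$\frac\mu{64N}\sum_{\text{edges }\{j,k\}}\Big(\frac{V_j}{V_k}+\frac{V_k}{V_j}\Big).$$
Each summand is at least $2$, and a web has at least $D^2/2$ edges. ∎

### 6.2 Filtering When There Is No Web

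**Mechanism `Web Filter`$(M)$**, for an integer $M$ with $d^{1/3}\le M\le d$:

- Put $\gamma=d/M$ and $L=\lceil M/\sqrt\gamma\rceil$.
- Agent $i$ is a *candidate* if $V_i>0$ and there is a probe $\zeta$ such that $\mathbf z=(\zeta,\mathbf s_{-i})$ satisfies both of the following:
  - **(A)** Fewer than $L$ agents $k\ne i$ have $v_k(\mathbf z)\ge V_i/8$.
  - **(B)** No $(D,\mu)$-web at $\mathbf z$ that omits $i$ has both $D\le M$ and $D^2\mu\ge M^2V_i/(2d)$.
- Allocate to each candidate with probability $1/(32M)$.

The range of $M$ ensures $1\le M/\sqrt\gamma\le M$. Thus $L\le M$ and $L\le2M/\sqrt\gamma$.

**Lemma 6.2.** `Web Filter`$(M)$ is value-monotone and feasible.

*Proof.* Both conditions depend on $\theta_i$ only through $V_i$, and both weaken as $V_i$ grows. It remains to show that there are at most $32M$ candidates. We may assume there are more than $L$.

Let $i$ be a candidate of least value $h$, and let $\mathbf z=(\zeta,\mathbf s_{-i})$ witness her candidacy. If $\zeta\ge s_i$, the other candidates violate (A). Hence $\mathbf z\le\mathbf s$.

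Say that $j$ *halves* $k$ if $\underline V_{kj}\le V_k/2$. We use two observations.

1. A candidate $j$ halves all but at most $L-1$ of the agents $k\ne j$ with $V_k\ge V_j/4$. This follows from her condition (A), since lowering her probe to zero only lowers values.
2. If $j\ne i$ halves $k$, then $m_{kj}(\mathbf z)\ge m_{kj}(\mathbf s)\ge V_k/(2d)$. This follows from Lemma 2.2(a) and (c).

We now count the candidates other than $i$.

*Candidates of value at least $\gamma h$.* Suppose there are at least $6M$. Take $6M$ of them and split them by value into an upper half $K$ and a lower half $J$. By the first observation, there are fewer than $3M^2$ pairs $(j,k)\in J\times K$ in which $j$ does not halve $k$.

Fewer than $3M/2$ members of $K$ can lie in more than $2M$ such pairs. So at least $3M/2\ge L$ members $k\in K$ are each halved by at least $M$ members of $J$. By the second observation and Lemma 2.2(b), each has
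$$v_k(\mathbf z)\ge M\cdot\frac{\gamma h}{2d}=\frac h2.$$
This contradicts (A) for $i$. Hence there are fewer than $6M$ such candidates.

*Candidates of value below $\gamma h$.* Their values lie in the bands $[4^bh,4^{b+1}h)$ for integers $0\le b\le\log_4\gamma$. Fix $b$ and put $D=\max\{L,\lceil M/2^b\rceil\}\le M$.

Suppose the band contains $4D$ candidates. Form a graph on these $4D$ agents by joining two of them when each halves the other. By the first observation, the number of edges is at least
$$\binom{4D}2-4D(L-1)\ \ge\ 4D^2+2D.$$
Repeatedly delete a vertex of degree at most $D$. This removes at most $4D^2$ edges, so a nonempty graph with all degrees above $D$ remains. By the second observation, it is a $(D,\mu)$-web at $\mathbf z$ with $\mu=4^bh/(2d)$. It omits $i$ and has $D^2\mu\ge M^2h/(2d)$, contradicting (B).

The band therefore contains fewer than $4D\le4L+4M/2^b$ candidates.

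*The total.* Since $1+\log_4\gamma\le2\sqrt\gamma$, the number of candidates is at most
$$1+6M+8M+4L(1+\log_4\gamma)\ \le\ 15M+16M\ <\ 32M.\qquad∎$$

### 6.3 An $O(d^{1/\sqrt3})$-Approximation

Use the parameters (2), with $M_t$ and $a_t$ as in (7). Note that $d^{1/3}\le d^\alpha\le M_t\le d$. Put $N_0=1$ and, for $1\le t\le T$,
$$N_t=\lceil d\,\Gamma_t^{\beta-1}\rceil\le2d\,\Gamma_t^{\beta-1}.$$

**Mechanism `Filter or Endorse`:**

- With probability $1/2$, run `Share`$(\lceil d\,\Gamma_T^{-3/2}\rceil)$.
- For each $1\le t\le T$, run `Web Filter`$(M_t)$ with probability $2^{-t-2}$ and `Endorse`$(N_t)$ with probability $2^{-t-2}$.
- With the remaining probability, keep the item.

**Theorem 6.3.** For one item, private $d$-SOS valuations and single-dimensional signals, `Filter or Endorse` has ratio $O(d^{1/\sqrt3})$ and admits payments that make it ex-post IC-IR.

*Proof.* Lemmas 5.1, 6.1 and 6.2 show that the rule is feasible and value-monotone. Proposition 2.1(b) supplies the payments.

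Call stage $t$ *populated* if there is a set $S_t$ of agents such that:

- every member has value at least $a_t$;
- the total value of $S_t$ is at least $N_ta_t$;
- $|S_t|\ge d\,\Gamma_t^{-3/2}$, if $t\ge1$.

An agent of highest value populates stage $0$. If stage $T$ is populated, then by (4) and Lemma 5.1, `Share` obtains $\Omega(a_T)=\Omega(d^{-\alpha}\mathrm{OPT})$.

Otherwise, there is a $t$ such that stage $t-1$ is populated and stage $t$ is not. It suffices to show that `Web Filter`$(M_t)$ or `Endorse`$(N_t)$ obtains $\Omega(2^td^{-\alpha}\mathrm{OPT})$.

If all members of $S_{t-1}$ are candidates in `Web Filter`$(M_t)$, that rule obtains at least
$$\frac{N_{t-1}a_{t-1}}{32M_t}\ \ge\ \frac{2^{t-1}d^{-\alpha}\,\mathrm{OPT}}{32\cdot17}.$$
The inequality uses $\Gamma_1=d^{1-\alpha}$ when $t=1$, and $2\beta+\lambda=1$ when $t\ge2$.

Suppose instead that some $i\in S_{t-1}$ is not a candidate. Then the probe $\zeta=s_i$ violates (A) or (B).

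*Condition (A) cannot fail.* If it did, at least $L\ge M_t^{3/2}/\sqrt d\ge64d\,\Gamma_t^{-3/2}$ agents would have value at least $a_{t-1}/8=a_t\Gamma_t/16\ge a_t$. Their total value would be at least $4d\,\Gamma_t^{-1/2}a_t$. This is at least $N_ta_t$, because $\beta<1/2$. These agents would populate stage $t$.

*Hence (B) fails.* There is a $(D,\mu)$-web at $\mathbf s$ with $D\le M_t$ and
$$D^2\mu\ \ge\ \frac{M_t^2a_{t-1}}{2d}\ \ge\ 4M_ta_t.$$
In particular, $D\mu\ge4a_t$. We also have $V_{(N_t)}<a_t$, since otherwise the top $N_t$ agents would populate stage $t$. Lemma 6.1 applies, and `Endorse`$(N_t)$ obtains at least
$$\frac{D^2\mu}{64N_t}\ \ge\ \frac{M_ta_t}{16N_t}\ \ge\ \frac{(d/\Gamma_t)\,2^td^{-\alpha}\Gamma_t^\beta\,\mathrm{OPT}}{2d\,\Gamma_t^{\beta-1}}\ =\ 2^{t-1}d^{-\alpha}\,\mathrm{OPT}.\qquad∎$$

## 7 Open Problems

Several questions about private $d$-SOS valuations remain.

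- What is the optimal exponent when signals take $k$ ordered values, for a fixed $k$? Example 1.2 suggests $4/7$ for $k=3$.
- Can the ratio $O(d^{1/\sqrt3})$ be attained with polynomially many value queries?
- Do the two exponents persist for several identical items, or under a matroid constraint?
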